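\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}

\begin{document}

\title{A product bound in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"otze and Zaitsev estimated the concentration function $Q$ of a sum $S_a=\sum X_ka_k$, with i.i.d.\ real $X_k$ and weights $a_k\in\R^d$, through powers of a symmetric infinitely divisible distribution $H$ with jumps $\pm a_k$. We strengthen their theorem by a factor which accounts for the spread of $X_1$. In particular, suppose that $X_1$ falls into each interval of length $\delta$ with probability at most $q\le1/4$, and that $r$ singular values of the matrix of weights are at least $\varepsilon$. Then $Q(\mathcal L(S_a),\delta\varepsilon)\le c(d)\,q^r\,Q(H^{1/2},\varepsilon)$. The exponent $r$ is best possible.
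\end{abstract}

\maketitle

The purpose of this paper is to strengthen the main theorem of G\"otze and Zaitsev~\cite{GZ}. A weighted sum of independent random variables may have small concentration because the weights have little arithmetic structure, or because the variables themselves are spread out. The bound of \cite{GZ} captures the first effect, and inequalities of Kesten's type capture the second. We show that the two gains can be multiplied.

Throughout, $X,X_1,X_2,\ldots$ are independent identically distributed (i.i.d.) real random variables. For a distribution $F$ on $\R^d$, put
$$
Q(F,\tau)=\sup_{x\in\R^d}F\{x+\tau B\},\quad \tau\ge0,\qquad Q(F,\infty)=1,
$$
where $B$ is the closed Euclidean ball of radius $1/2$ centered at zero. Given $a_1,\dots,a_n\in\R^d$, let $F_a=\mathcal L(S_a)$ be the distribution of $S_a=\sum_{k=1}^nX_ka_k$. The estimation of $Q(F_a,\tau)$ goes back to Littlewood and Offord \cite{LO} and Erd\H os \cite{Er}. The role of the arithmetic structure of the weights was studied, among others, by S\'ark\"ozy and Szemer\'edi \cite{SS}, Hal\'asz \cite{Ha}, Rudelson and Vershynin \cite{RV08}, and Nguyen and Vu \cite{NV}. The reduction to infinitely divisible distributions was developed in \cite{EZ}, \cite{EGZ}, \cite{GZ} and applied further in \cite{GZ23}.

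Bounds containing the concentration of the summands as a factor are due to Kesten \cite{Ke} and Miroshnikov and Rogozin \cite{MR}. A multivariate bound with such a factor is Lemma~\ref{RV} below. These results do not use the arithmetic structure of the weights. For the related model of randomly permuted sums, Hunter, Pohoata and Zhu \cite{HPZ} bounded the atoms, up to logarithmic factors, by a product depending on the multiplicities of the values and of the weights; see also \cite{DN}.

We use the following notation. The letter $c$ stands for positive absolute constants, not always the same. We write $A\ll A'$ if $A\le cA'$, and $A\ll_dA'$ if the constant may depend on $d$. The symbol $\asymp_d$ means that both $\ll_d$ and $\gg_d$ hold. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|$, and $\#T$ is the cardinality of $T$. By $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ we mean the usual floor and ceiling. The characteristic function of $F$ is $\widehat F$. Let $G=\mathcal L(X_1-X_2)$ and
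$$
q(\delta)=Q(\mathcal L(X),\delta),\qquad p(\delta)=G\{\{z:|z|>\delta\}\}.
$$
Conditioning on $X_2$ gives $p(\delta)\ge1-2q(\delta)$ and $p(0)\ge1-q(0)$. For $\lambda\ge0$, let $H^\lambda$ be the infinitely divisible distribution with
$$
\widehat H^\lambda(t)=\exp\Big(-\frac\lambda2\sum_{k=1}^n\big(1-\cos\langle t,a_k\rangle\big)\Big),\qquad H=H^1.
$$
Finally, $r(\varepsilon)$ is the number of eigenvalues of the matrix $\sum_ka_ka_k^{\top}$, counted with multiplicity, which are at least $\varepsilon^2$. For $d=1$ we have $r(\varepsilon)=1$ as soon as $\sum_ka_k^2\ge\varepsilon^2$.

Two known results are needed. The first is Ess\'een's inequality \cite{Es} together with its converse (see \cite{GZ} and the references there).

\begin{lemma}\label{Ess}
For any distribution $F$ on $\R^d$ and any $\tau>0$,
$$
Q(F,\tau)\ll_d\tau^d\int_{|t|\le1/\tau}|\widehat F(t)|\,dt.
$$
If $\widehat F\ge0$ everywhere, then $\ll_d$ may be replaced by $\asymp_d$.
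\end{lemma}

By homogeneity, the upper bound holds for all finite positive measures. The two-sided bound gives
\begin{equation}\label{two}
\tau^d\int_{|t|\le1/\tau}\widehat H^\lambda(zt)\,dt\asymp_dQ(H^\lambda,\tau|z|^{-1}),\qquad z\in\R.
\end{equation}
The second result is due to Rudelson and Vershynin \cite{RV15}.

\begin{lemma}\label{RV}
Let $\xi$ be a random vector with independent real coordinates satisfying $Q(\mathcal L(\xi_k),L)\le\gamma$, and let $\Pi$ be an orthogonal projection of rank $r\ge1$. Then $Q(\mathcal L(\Pi\xi),L\sqrt r)\le(c_0\gamma)^r$, where $c_0$ is an absolute constant.
\end{lemma}

Theorem 1 of \cite{GZ} states that, for any measure $V\le G$ of total mass $\lambda>0$,
\begin{equation}\label{old}
Q(F_a,\tau)\ll_d\int_{\R}Q(H^\lambda,\tau|z|^{-1})\,W\{dz\},\qquad W=\lambda^{-1}V.
\end{equation}
With $\delta=\tau/\varepsilon$ and $\lambda_s(\delta)=\int_{z\ne0}\lceil\delta/|z|\rceil^{-s}\,G\{dz\}$, its two corollaries read
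\begin{equation}\label{old2}
\begin{split}
Q(F_a,\tau)&\ll_dQ(H^{p(\delta)},\varepsilon),\\
Q(F_a,\tau)&\ll_d\lambda_d(\delta)^{-1}\,Q(H^{\lambda_d(\delta)},\varepsilon).
\end{split}
\end{equation}
All the powers of $H$ here are at most one. Hence the right-hand sides are never smaller than $Q(H,0)$, however widely $X$ is spread. Our main result removes this limitation.

\begin{theorem}\label{main}
Let $\varepsilon,\tau>0$, $\delta=\tau/\varepsilon$, $r=r(\varepsilon)$ and $\delta\le L\le\infty$. Write $\mathcal L(X)=\sum_{j=0}^mp_j\Phi_j$ as a mixture of distributions, where $p_0\le1/2$ and each $\Phi_j$ with $j\ge1$ is concentrated on a closed interval $I_j$ of length at most~$L$. Put
$$
\beta=\sup_{y\in\R}\sum_{j\ge1:\ \operatorname{dist}(y,I_j)\le\delta/2}p_j,\qquad
\varkappa=\min\Big\{1,\ \frac\beta{p_0}+\frac{Q(\Phi_0,L)}{\sqrt{p_0}}\Big\},
$$
with $\varkappa=1$ if $p_0=0$. Let $G_j$ be the distribution with $\widehat G_j=|\widehat\Phi_j|^2$. Then, for any measure $V\le\sum_{j=1}^mp_jG_j$ of total mass $\lambda>0$,
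\begin{equation}\label{new}
Q(F_a,\tau)\ll_d\varkappa^r\int_{\R}Q(H^\lambda,\tau|z|^{-1})\,W\{dz\},\qquad W=\lambda^{-1}V.
\end{equation}
\end{theorem}

The trivial mixture, with $m=1$, $p_0=0$ and $L=\infty$, gives \eqref{old}. Cutting $\mathcal L(X)$ at its quantiles leads to the following bound.

\begin{corollary}\label{c1}
Let $\varepsilon,\tau>0$, $\delta=\tau/\varepsilon$ and $r=r(\varepsilon)$. If $0<\lambda\le\lambda_2(\delta)$ and $\lambda<1$, then
\begin{equation}\label{prod}
Q(F_a,\tau)\ll_d\min\Big\{1,\frac{q(\delta)}{(1-\lambda)^{5/2}}\Big\}^{r}\,Q(H^\lambda,\varepsilon).
\end{equation}
In particular, if $q(\delta)\le1/4$, then
\begin{equation}\label{half}
Q(F_a,\tau)\ll_dq(\delta)^r\,Q(H^{1/2},\varepsilon).
\end{equation}
\end{corollary}

Let us derive this from Theorem~\ref{main}. Since $\lambda_2(\delta)\ge p(\delta)\ge1-2q(\delta)$, only \eqref{prod} needs a proof. Put $q=q(\delta)>0$ and $\eta=1-\lambda$.

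Suppose first that $q\le\eta^2/36$. Let $u=\lceil2/\eta\rceil$, $v=\lfloor\eta/(4qu)\rfloor$ and $M=uv$. Then
$$
2/\eta\le u\le3/\eta,\qquad v\ge3,\qquad \eta/(8q)\le M\le\eta/(4q).
$$
We may take $X=f(U)$, where $f$ is non-decreasing and $U$ is uniform on $(0,1)$. For $1\le i\le M$, let $\Psi_i$ be the conditional distribution of $X$ given $(i-1)/M<U<i/M$, and let $K_i$ be the smallest closed interval carrying $\Psi_i$. These intervals have disjoint interiors, and at most two of them are unbounded. Moreover,
\begin{equation}\label{block}
Q(\Psi_i,\delta)\le Mq\le\eta/4,
\end{equation}
so each $K_i$ is longer than $\delta$.

Select the $v$ longest intervals, and let $L\in(\delta,\infty)$ be the smallest of their lengths. Let $\Phi_0$ be the average of the corresponding $\Psi_i$, with weight $p_0=1/u\le\eta/2$. The other $\Psi_i$ serve as $\Phi_1,\dots,\Phi_m$, with weights $1/M$. An interval of length $L$ meets at most three selected intervals, and an interval of length $\delta$ meets at most three of all the $K_i$. Therefore $Q(\Phi_0,L)\le3/v$, $\beta\le3/M$, and
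$$
\varkappa\le\min\{1,6u^{3/2}/M\}\ll\min\{1,q\eta^{-5/2}\}.
$$
By \eqref{block}, $G_j\{[-\delta,\delta]\}\le\eta/2$ for $j\ge1$. Thus the restriction of $\sum_{j\ge1}p_jG_j$ to $\{|z|>\delta\}$ has mass at least $(1-\eta/2)^2\ge\lambda$. Let $V$ be the multiple of this restriction which has mass $\lambda$. Then $\tau/|z|\le\varepsilon$ for $W$-almost all $z$, and \eqref{new} gives \eqref{prod}.

Now let $q>\eta^2/36$. The minimum in \eqref{prod} is then at least $1/36$. For $z\ne0$, put $l(z)=\lceil\delta/|z|\rceil$ and $W\{dz\}=\lambda_2(\delta)^{-1}l(z)^{-2}G\{dz\}$. We use the inequalities $y\le e^{-(1-y^2)/2}$ and $1-\cos y\ge l^{-2}(1-\cos ly)$, where $l$ is a positive integer, and then Jensen's inequality:
\begin{align*}
|\widehat F_a(t)|&\le\exp\Big(-\frac12\sum_{k=1}^n\int\big(1-\cos(z\langle t,a_k\rangle)\big)\,G\{dz\}\Big)\\
&\le\exp\Big(\int\log\widehat H^\lambda\big(l(z)zt\big)\,W\{dz\}\Big)
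\le\int\widehat H^\lambda\big(l(z)zt\big)\,W\{dz\}.
\end{align*}
As $l(z)|z|\ge\delta$, Lemma~\ref{Ess} and \eqref{two} yield $Q(F_a,\tau)\ll_dQ(H^\lambda,\varepsilon)$. This proves Corollary~\ref{c1}.

We do not know whether the factor $(1-\lambda)^{-5/2}$ can be omitted. It can always be exchanged for a logarithmic one.

\begin{corollary}\label{c2}
Let $\varepsilon,\tau,\delta,r$ be as in Corollary~\ref{c1}, let $0<\lambda\le\lambda_2(\delta)$, and put $\rho=Q(H^\lambda,\varepsilon)$. Then
$$
Q(F_a,\tau)\ll_d\min\big\{1,\ q(\delta)\log^{5/2}(e/\rho)\big\}^r\,\rho.
$$
\end{corollary}

Indeed, let $\eta=(2\log(e/\rho))^{-1}$. Relation \eqref{two} and H\"older's inequality give $Q(H^{(1-\eta)\lambda},\varepsilon)\ll_d\rho^{1-\eta}\ll\rho$. It remains to apply \eqref{prod} with $(1-\eta)\lambda$ in place of $\lambda$.

For $\lambda=p(\delta)$, Corollary~\ref{c2} sharpens the first inequality in \eqref{old2} with the same power of $H$. For $d\ge2$ we have $\lambda_d(\delta)\le\lambda_2(\delta)$, so it also sharpens the second inequality and removes the factor $\lambda_d(\delta)^{-1}$.

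\begin{corollary}\label{c3}
Let $q(0)<1/2$, and let $r$ be the dimension of the linear span of the weights. Then
$$
Q(F_a,0)\ll_dq(0)^r\,Q(H^{1/2},0).
$$
If, in addition, $d=1$ and the weights are distinct and non-zero, then $Q(F_a,0)\ll q(0)\,n^{-3/2}$.
\end{corollary}

Here $p(0)>1/2$, so \eqref{prod} applies with $\lambda=1/2$ for small $\delta$. The first assertion follows on letting $\delta,\varepsilon\to0$, since concentration functions are right-continuous. For the second, recall that a sum of $l$ distinct real numbers with independent uniform signs has atoms $\ll l^{-3/2}$ \cite{SS}. We have $H^{1/2}=\mathcal L(\sum\zeta_ka_k)$, where the $\zeta_k$ are i.i.d.\ differences of two independent Poisson variables of mean $1/8$. Conditioning on all $|\zeta_k|$, we get
\begin{equation}\label{ss}
Q(H^{1/2},0)\ll\E\,\big(1+\#\{k:|\zeta_k|=1\}\big)^{-3/2}\ll n^{-3/2},
\end{equation}
as required.

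The following example shows the size of the improvement. Let $1\le r\le d$, and let the weights be the vectors $ke_i$, $1\le k\le l$, $1\le i\le r$, where the $e_i$ are coordinate vectors. Let $X$ be uniform on $\{1,\dots,M\}$, $M\ge4$, and take $\delta=\varepsilon=1/2$. Then $r(\varepsilon)=r$ and $q(\delta)=1/M$. Both $F_a$ and $H^\lambda$ have independent integer coordinates. Chebyshev's inequality gives
$$
Q(F_a,\tau)\gg_dM^{-r}l^{-3r/2},\qquad Q(H,0)\gg_dl^{-3r/2}.
$$
By \eqref{ss}, the right-hand side of \eqref{half} is $\ll_dM^{-r}l^{-3r/2}$. Thus \eqref{half} has the exact order in both $M$ and $l$, and the exponent $r$ cannot be increased. In contrast, \eqref{old} loses a factor of order at least $M^r$ for every choice of $V$.

For $d=1$, $a_k=\varepsilon=1$ and $\lambda=\lambda_2(\tau)/2$, inequality \eqref{prod} gives the Kesten-type bound $Q(F_a,\tau)\ll q(\tau)(n\lambda_2(\tau))^{-1/2}$. For general weights, the papers \cite{EGZ} and \cite{GZ23} estimate $Q(H^\lambda,\varepsilon)$ by Arak's inequalities, and \cite{GZ23} does so also by the least common denominator. These estimates can be inserted into \eqref{prod} without change. In inverse problems with $q(\delta)\le1/4$, the hypothesis $Q(F_a,\tau)\ge\rho$ now yields $Q(H^{1/2},\varepsilon)\gg_d\rho\,q(\delta)^{-r}$, where \eqref{old2} yields only $Q(H^{1/2},\varepsilon)\gg_d\rho$.

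To prove Theorem~\ref{main}, we condition on the components of the mixture from which the $X_k$ are drawn. The fluctuations inside the intervals $I_j$ produce the integral in \eqref{new}, by the argument of \cite{EZ} and \cite{GZ}. The factor $\varkappa^r$ bounds the probability that these fluctuations can reach the target ball. An exponential change of measure lets us keep both factors.

We need three lemmas. For vectors $b_k\in\R^r$ and a finite set of indices $J$, put
$$
\mathcal E_J=\Big\{\sum_{k\in J}y_kb_k:\ \sum_{k\in J}y_k^2\le1\Big\},\qquad\mathcal E_\varnothing=\{0\}.
$$
This ellipsoid has support function $\theta\mapsto(\sum_{k\in J}\langle\theta,b_k\rangle^2)^{1/2}$. Sums of sets are Minkowski sums. The induction in the first lemma is modeled on the classical dissection of a zonotope into parallelepipeds.

\begin{lemma}\label{geo}
Let $J,T$ be disjoint finite sets, let the vectors $b_k$, $k\in J\cup T$, span $\R^r$, and let $\sigma>0$. Let $\xi_k$, $k\in J$, be random variables, and let $D_k$, $k\in T$, be random compact intervals with finitely many values, all mutually independent. Assume that $Q(\mathcal L(\xi_k),2\sigma)\le\gamma$ and $\Pb(y\in D_k)\le\alpha$ for all $y\in\R$. Then, for every $x\in\R^r$,
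$$
\Pb\Big(x\in\sum_{k\in T}D_kb_k+\sum_{k\in J}\xi_kb_k+\sigma\mathcal E_J\Big)\le(c_0\gamma+\alpha\,\#T)^r.
$$
\end{lemma}

\noindent{\bf Proof.} We use induction on $\#T$, for all $r$ at once. The case $r=0$ is trivial. If $T=\varnothing$, let $\Pi$ be the orthogonal projection of $\R^J$ whose kernel is that of the map $y\mapsto\sum y_kb_k$. It has rank $r$, and the event confines $\Pi\xi$ to a fixed ball of radius $\sigma$. So Lemma~\ref{RV} applies.

Otherwise fix $k\in T$ and put $w=c_0\gamma+\alpha(\#T-1)$. We may assume $b_k\ne0$, since a zero term can be deleted. Let $K$ be the random compact convex set in the statement with the term $D_kb_k$ omitted. The set
$$
Y=\{y\in\R:\ x-yb_k\in K\}
$$
is empty or a compact interval, and it is independent of $D_k$. It is non-empty exactly when the projection of $x$ onto $b_k^\perp$ lies in the projection of $K$. The induction hypothesis in $b_k^\perp$ gives $\Pb(Y\ne\varnothing)\le w^{r-1}$.

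Our event is $Y\cap D_k\ne\varnothing$. It implies that $\min Y\in D_k$ or $\min D_k\in Y$. The first alternative has probability at most $\alpha w^{r-1}$. If the vectors with indices other than $k$ do not span $\R^r$, then $Y$ has at most one point, and the first alternative covers the whole event. If they do span $\R^r$, we condition on $D_k$, and the induction hypothesis bounds the probability of the second alternative by $w^r$. Finally, $w^r+\alpha w^{r-1}\le(w+\alpha)^r$. $\square$\medskip

The next lemma says that a random subfamily of vectors controls all but a few of the others. The first-moment computation in its proof is that of Cohen et al.\ \cite{CL}.

\begin{lemma}\label{samp}
Let $b_1,\dots,b_n\in\R^r$, $r\ge1$, and $[n]=\{1,\dots,n\}$. To each $J\subset[n]$ one can assign a set $T=T(J)\subset[n]\setminus J$ and a number $N=N(J)\ge1$ so that
\begin{equation}\label{TN}
\#T\le N,\qquad\mathcal E_{[n]\setminus T}\subset\sqrt N\,\mathcal E_J,
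\end{equation}
and the following holds. If the indices belong to $J$ independently, each with probability at least $\eta>0$, then $\E N^r\ll_r\eta^{-r}$.
\end{lemma}

\noindent{\bf Proof.} With the convention $0/0=0$, put
$$
\ell_k(J)=\sup_{\theta\in\R^r}\frac{\langle\theta,b_k\rangle^2}{\sum_{i\in J\cup\{k\}}\langle\theta,b_i\rangle^2},\qquad N=1+2\sum_{k=1}^n\ell_k(J),
$$
and $T=\{k\notin J:\ell_k(J)>1/2\}$. Clearly $\#T\le N$. For $k\notin J\cup T$, we have $\langle\theta,b_k\rangle^2\le2\ell_k(J)\sum_{i\in J}\langle\theta,b_i\rangle^2$. Summing over such $k$ and comparing support functions, we obtain \eqref{TN}.

The numbers $\ell_k(J)$, $k\in J$, are the diagonal entries of the orthogonal projection of $\R^J$ onto $\{(\langle\theta,b_i\rangle)_{i\in J}:\theta\in\R^r\}$. Hence their sum is at most $r$. Let $s\ge1$ be an integer, and let $J'$ contain each index independently with probability $\eta/s$. Since $\ell_k(J')$ is independent of the event $k\in J'$,
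$$
\E\sum_{k=1}^n\ell_k(J')=\frac s\eta\,\E\sum_{k\in J'}\ell_k(J')\le\frac{rs}\eta.
$$
As $1-(1-\eta/s)^s\le\eta$, we can realize $J$ so that it contains $s$ independent copies of $J'$. The functions $\ell_k$ do not increase when the set grows. Markov's inequality, applied to each copy, therefore gives $\Pb(N>1+4rs/\eta)\le2^{-s}$. Thus
$$
\E N^r\le\sum_{s\ge1}2^{1-s}(1+4rs/\eta)^r\ll_r\eta^{-r}.\qquad\square
$$

\begin{lemma}\label{tilt}
If $\E\xi=0$ and $|\xi|\le1$, then, for $h\in[-1,1]$ and $u\in\R$,
$$
\big|\E e^{(h+iu)\xi}\big|\le e^{12h^2}\,\frac{1+|\E e^{iu\xi}|^2}2.
$$
\end{lemma}

\noindent{\bf Proof.} Let $\xi'$ be an independent copy of $\xi$, and let
$$
\varphi=1-|\E e^{iu\xi}|^2=\E\big(1-\cos u(\xi-\xi')\big)\in[0,1].
$$
By convexity, $\E e^{h\xi}\le\cosh h\le e^{h^2/2}$. Hence
\begin{align*}
\big|\E e^{(h+iu)\xi}\big|^2&=\E e^{h(\xi+\xi')}\cos u(\xi-\xi')\le e^{h^2}-e^{-2|h|}\varphi\\
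&\le1+2h^2-\varphi+2|h|\varphi\le(1-\varphi/2)^2+6h^2,
\end{align*}
where we used $2|h|\varphi\le\varphi^2/4+4h^2$. Since $1-\varphi/2\ge1/2$, the last expression is at most $(1-\varphi/2)^2e^{24h^2}$. $\square$\medskip

\noindent{\bf Proof of Theorem~\ref{main}.} Put $g_0=1$, $g_j=(1+\widehat G_j)/2$ for $j\ge1$, and $g=\sum_{j=0}^mp_jg_j$. Then $1/2\le g_j\le1$ and $|\widehat\Phi_j|\le g_j$. The assumption on $V$ gives
$$
g(u)\le\exp\Big(-\frac\lambda2\int(1-\cos uz)\,W\{dz\}\Big).
$$
By Jensen's inequality, $\prod_kg(\langle t,a_k\rangle)\le\int\widehat H^\lambda(zt)\,W\{dz\}$. In view of \eqref{two}, it is enough to prove that
\begin{equation}\label{goal}
Q(F_a,\tau)\ll_d\varkappa^r\,\tau^d\int_{|t|\le1/\tau}\prod_{k=1}^ng(\langle t,a_k\rangle)\,dt.
\end{equation}
If $r=0$ or $\varkappa=1$, this follows from Lemma~\ref{Ess}, because $|\E e^{iuX}|\le g(u)$. So assume that $r\ge1$ and $\varkappa<1$. Then $p_0>0$ and $L<\infty$.

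Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\sum a_ka_k^\top$ with eigenvalues at least $\varepsilon^2$. Identify this span with $\R^r$, and put $b_k=\Pi a_k$. Then $\sum_k\langle\theta,b_k\rangle^2\ge\varepsilon^2\|\theta\|^2$ for $\theta\in\R^r$, so
\begin{equation}\label{ball}
\Pi(\tau B)\subset\tfrac\delta2\,\mathcal E_{[n]}.
\end{equation}

Fix $x\in\R^d$, and let $A$ be the event $S_a\in x+\tau B$. Realize the $X_k$ through independent pairs $(\nu_k,X_k)$, where $\Pb(\nu_k=j)=p_j$ and $X_k$ has distribution $\Phi_j$ given $\nu_k=j$. Put $J=\{k:\nu_k=0\}$, take $T=T(J)$ and $N=N(J)$ from Lemma~\ref{samp}, and let $R=[n]\setminus(J\cup T)$. Let $\mathcal F$ be the $\sigma$-field generated by all the $\nu_k$ and by the $X_k$ with $k\in J$.

For $j\ge1$, let $\mu_j$ be the mean of $\Phi_j$. For $k\notin J$, put $D_k=I_{\nu_k}+[-\delta/2,\delta/2]$. Let $C$ be the set of all $y\in\R^{J\cup R}$ such that
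\begin{equation}\label{C}
\Pi x-\sum_{k\in R}\mu_{\nu_k}b_k\in\sum_{k\in T}D_kb_k+\sum_{k\in J}X_kb_k+L\sum_{k\in J\cup R}y_kb_k.
\end{equation}
It is closed, convex and determined by $\mathcal F$. Denote by $\Delta$ its Euclidean distance from the origin, with $\Delta=\infty$ if $C$ is empty.

We first show that
\begin{equation}\label{cond}
\Pb(A\mid\mathcal F)\ll_de^{-\Delta}\,\tau^d\int_{|t|\le1/\tau}\prod_{k=1}^ng_{\nu_k}(\langle t,a_k\rangle)\,dt.
\end{equation}
Define $\xi\in\R^{J\cup R}$ by $\xi_k=0$ for $k\in J$ and $\xi_k=(X_k-\mu_{\nu_k})/L$ for $k\in R$. Given $\mathcal F$, these coordinates are independent, centered and bounded by one in modulus. If $A$ occurs, then \eqref{ball} provides $w\in\R^n$ with $\|w\|\le\delta/2$ and $\Pi x=\sum_k(X_k+w_k)b_k$. Here $X_k+w_k\in D_k$ for $k\in T$, so $(\xi_k+w_k/L)_{k\in J\cup R}\in C$. Since $\delta\le L$, we conclude that $\operatorname{dist}(\xi,C)\le1/2$ on~$A$. In particular, \eqref{cond} holds if $C$ is empty.

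If $0<\Delta<\infty$, let $h$ be the unit vector directed from the origin to the nearest point of $C$. If $\Delta=0$, let $h=0$. By convexity, $\langle h,y\rangle\ge\Delta$ for $y\in C$, and hence $\langle h,\xi\rangle\ge\Delta-1/2$ on $A$. Apply Lemma~\ref{Ess} to the conditional distribution of $S_a$ weighted by $e^{\langle h,\xi\rangle}$:
\begin{align*}
\Pb(A\mid\mathcal F)&\le e^{1/2-\Delta}\,\E\big(e^{\langle h,\xi\rangle}\mathbf 1_A\mid\mathcal F\big)\\
&\ll_de^{-\Delta}\,\tau^d\int_{|t|\le1/\tau}\big|\E\big(e^{\langle h,\xi\rangle+i\langle t,S_a\rangle}\mid\mathcal F\big)\big|\,dt.
\end{align*}
The last conditional expectation is a product over $k$. For $k\in J\cup T$, the modulus of the $k$th factor is at most $g_{\nu_k}(\langle t,a_k\rangle)$. For $k\in R$, it is at most $e^{12h_k^2}g_{\nu_k}(\langle t,a_k\rangle)$, by Lemma~\ref{tilt} with $u=L\langle t,a_k\rangle$. As $\|h\|\le1$, this proves \eqref{cond}.

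For fixed $t$, let $\Pb_t$ be the probability measure with density
$$
\prod_{k=1}^n\frac{g_{\nu_k}(\langle t,a_k\rangle)}{g(\langle t,a_k\rangle)}
$$
with respect to $\Pb$, and let $\E_t$ be the corresponding expectation. Averaging \eqref{cond} and using Fubini's theorem, we get
\begin{equation}\label{avg}
\Pb(A)\ll_d\tau^d\int_{|t|\le1/\tau}\big(\E_te^{-\Delta}\big)\prod_{k=1}^ng(\langle t,a_k\rangle)\,dt.
\end{equation}

It remains to estimate $\E_te^{-\Delta}$ uniformly in $t$. Under $\Pb_t$ the pairs $(\nu_k,X_k)$ are still independent, and the distribution of $X_k$ given $\nu_k$ is unchanged. Since $g_0=1$, $1/2\le g_j\le1$ and $p_0\le1/2$,
\begin{equation}\label{lab}
\Pb_t(\nu_k=0)\ge p_0,\qquad\Pb_t(\nu_k=j\mid\nu_k\ne0)\le4p_j,\quad j\ge1.
\end{equation}
Condition on $J$, which fixes $T$, $R$ and $N$, and on the $\nu_k$ with $k\in R$. The left-hand side of \eqref{C} is now a fixed point. The variables $X_k$, $k\in J$, and the intervals $D_k$, $k\in T$, are mutually independent. The former have distribution $\Phi_0$. By \eqref{lab}, each of the latter covers any given point with probability at most $4\beta$. Moreover, \eqref{TN} shows that the $b_k$, $k\in R$, lie in the span of the $b_k$, $k\in J$. Thus the $b_k$, $k\in J\cup T$, span~$\R^r$.

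Let $s\ge1$ and $\sigma=sL\sqrt N$. If $\Delta\le s$, then by \eqref{TN} the left-hand side of \eqref{C} belongs to
$$
\sum_{k\in T}D_kb_k+\sum_{k\in J}X_kb_k+\sigma\mathcal E_J.
$$
Also $Q(\Phi_0,2\sigma)\le3s\sqrt N\,Q(\Phi_0,L)$. We apply Lemma~\ref{geo} conditionally, and then Lemma~\ref{samp} with $\eta=p_0$, together with $\E_tN^{r/2}\le(\E_tN^r)^{1/2}$. This gives
$$
\Pb_t(\Delta\le s)\le\E_t\big(3c_0s\sqrt N\,Q(\Phi_0,L)+4\beta N\big)^r\ll_ds^r\varkappa^r.
$$
Consequently,
$$
\E_te^{-\Delta}\le\sum_{s=1}^\infty e^{1-s}\,\Pb_t(\Delta\le s)\ll_d\varkappa^r.
$$
Inserting this into \eqref{avg} and taking the supremum over $x$, we obtain \eqref{goal}, and hence \eqref{new}. $\square$

\begin{thebibliography}{99}

\bibitem{CL} M.~B. Cohen, Y.~T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, {\it Uniform sampling for matrix approximation}, arXiv:1408.5099.

\bibitem{DN} V.~H. Do, H.~H. Nguyen, K.~H. Phan, T. Tran, V.~H. Vu, {\it The anti-concentration phenomenon with respect to random permutations}, arXiv:2512.21779.

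\bibitem{EGZ} Yu.~S. Eliseeva, F. G\"otze, A.~Yu. Zaitsev, {\it Arak inequalities for concentration functions and the Littlewood--Offord problem}, arXiv:1506.09034.

\bibitem{EZ} Yu.~S. Eliseeva, A.~Yu. Zaitsev, {\it On the Littlewood--Offord problem}, arXiv:1411.6872.

\bibitem{Er} P. Erd\H os, {\it On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. {\bf 51} (1945), 898--902.

\bibitem{Es} C.-G. Ess\'een, {\it On the concentration function of a sum of independent random variables}, Z. Wahrsch. Verw. Gebiete {\bf 9} (1968), 290--308.

\bibitem{GZ} F. G\"otze, A.~Yu. Zaitsev, {\it A new bound in the Littlewood--Offord problem}, arXiv:2112.12574.

\bibitem{GZ23} F. G\"otze, A.~Yu. Zaitsev, {\it Improved applications of Arak's inequalities to the Littlewood--Offord problem}, arXiv:2304.02268.

\bibitem{Ha} G. Hal\'asz, {\it Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. {\bf 8} (1977), 197--211.

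\bibitem{HPZ} Z. Hunter, C. Pohoata, D.~G. Zhu, {\it A Hal\'asz-type theorem for permutation anticoncentration}, arXiv:2601.06019.

\bibitem{Ke} H. Kesten, {\it A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions}, Math. Scand. {\bf 25} (1969), 133--144.

\bibitem{LO} J.~E. Littlewood, A.~C. Offord, {\it On the number of real roots of a random algebraic equation (III)}, Mat. Sbornik {\bf 12} (1943), 277--286.

\bibitem{MR} A.~L. Miroshnikov, B.~A. Rogozin, {\it Inequalities for the concentration functions}, Theory Probab. Appl. {\bf 25} (1980), 176--180.

\bibitem{NV} H. Nguyen, V. Vu, {\it Optimal inverse Littlewood--Offord theorems}, Adv. Math. {\bf 226} (2011), 5298--5319.

\bibitem{RV08} M. Rudelson, R. Vershynin, {\it The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. {\bf 218} (2008), 600--633.

\bibitem{RV15} M. Rudelson, R. Vershynin, {\it Small ball probabilities for linear images of high-dimensional distributions}, Int. Math. Res. Not. (2015), no.~19, 9594--9617.

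\bibitem{SS} A. S\'ark\"ozy, E. Szemer\'edi, {\it \"Uber ein Problem von Erd\H os und Moser}, Acta Arith. {\bf 11} (1965), 205--208.

\end{thebibliography}

\end{document}
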